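# Explicit schemes for a pseudocontractive mapping and a sum of monotone mappings without a common point: an exact convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shahzad and Zegeye average an Ishikawa step for a Lipschitzian pseudocontractive mapping $T$ with a forward-backward step for $A+B$, and obtain strong convergence when $F(T)\cap(A+B)^{-1}(0)\neq\emptyset$. For constant coefficients, we determine how far this assumption can be removed. There is an explicit $k^*\in(0,1)$ such that, on bounded closed convex sets, the scheme converges for all $k$-strictly pseudocontractive $T$ and all admissible $A,B$ if and only if $k\le k^*$. For $k>k^*$, the cluster points can fill a circle of fixed radius in $\mathbb R^3$, although the two solution sets are arbitrarily close and the Lipschitz constant of $T$ is arbitrarily close to $1$. For $k$ near $1$, the scheme can reproduce the anchored Euler method, with a small step, of any inward pointing Lipschitzian vector field, and it can diverge from every starting point. These results follow from an exact criterion for explicit schemes with constant coefficients and any number of inner steps. No scheme of this class converges for all Lipschitzian pseudocontractive mappings without a common point.

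**MSC:** 47H05; 47H09; 47J25; 65L20

**Keywords:** inconsistent problems; monotone mappings; pseudocontractive mappings; Ishikawa iteration; extragradient method

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. Given $T:C\to C$, we write $F(T)$ for its fixed point set and put $G:=I-T$. The mapping $T$ is *pseudocontractive* if $G$ is monotone. It is *$k$-strictly pseudocontractive*, where $0\le k<1$, if

$$2\langle Gx-Gx',x-x'\rangle\ge(1-k)\|Gx-Gx'\|^2\quad\text{for all }x,x'\in C. \tag{1.1}$$

The case $k=0$ gives the nonexpansive mappings. A mapping $A:C\to H$ is *$\gamma$-inverse strongly monotone* if $\langle Ax-Ax',x-x'\rangle\ge\gamma\|Ax-Ax'\|^2$ on $C$. For such an $A$, a maximal monotone $B$ with domain in $C$, and $0<\lambda<2\gamma$, put

$$S:=(I+\lambda B)^{-1}(I-\lambda A),\qquad Z:=(A+B)^{-1}(0)=F(S),\qquad \rho:=2-\frac{\lambda}{2\gamma}\in(1,2).$$

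Shahzad and Zegeye [1] combined $S$ with the two-step process of Ishikawa [2]. With constant coefficients, their scheme is

$$\begin{cases}y_n=(1-\beta)x_n+\beta Tx_n,\\ x_{n+1}=P_C[(1-\alpha_n)(\theta x_n+\delta Ty_n+\mu Sx_n)],\end{cases}\tag{1.2}$$

where $\beta,\theta,\delta,\mu\in(0,1)$, $\theta+\delta+\mu=1$, and

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty. \tag{1.3}$$

In this case their main result reads as follows.

**Theorem SZ** [1] *Suppose that $T$ is pseudocontractive and $L$-Lipschitzian, that $\delta+\mu\le\beta<1/(1+\sqrt{1+L^2})$, and that $F(T)\cap Z\ne\emptyset$. Under (1.3), the sequence (1.2) converges strongly to the minimum-norm point of $F(T)\cap Z$.*

An arbitrarily small error in the data can destroy the assumption $F(T)\cap Z\neq\emptyset$. Methods that average their steps often tolerate this. The parallel projection method converges weakly to a least-squares solution when one exists (see Combettes [3]). Similarly, if $T$ is nonexpansive and $C$ is bounded, the theorem of Suzuki [4] shows that (1.2) converges whether or not a common point exists.

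This leads to the following question: *for which pseudocontractive mappings does (1.2) converge without a common point, and can additional inner steps make it converge for all of them?*

We keep the coefficients constant because varying weights already cause oscillation when $T$ and $S$ are two different constant mappings. To allow additional inner steps, we consider

$$\begin{cases}Y_j(x)=x-\sum_{l<j}a_{jl}\,GY_l(x),\qquad j=1,\dots,s,\\ Rx=x-\sum_{j=1}^s b_j\,GY_j(x)-\mu(x-Sx),\\ x_{n+1}=P_C[(1-\alpha_n)Rx_n].\end{cases}\tag{1.4}$$

The coefficients are real, with $b:=\sum_jb_j>0$ and $0<\mu<1$. We put $a_{jl}=0$ for $l\ge j$, and assume that the rows of $(a_{jl})$ are pairwise distinct and that $b_s\neq0$. These last two assumptions lose no generality, since equal stages can be merged and an unused last stage can be deleted.

The steps of Mann and Ishikawa, their multistep versions, and the unconstrained extragradient step all have this form. The scheme (1.2) corresponds to

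$$s=2,\qquad a_{21}=\beta,\qquad b_1=\delta\beta,\qquad b_2=\delta. \tag{1.5}$$

For $u\in\mathbb R^s$ and $v\in\mathbb R$, define

$$\begin{aligned}\ell(u,v)&:=\sum_jb_ju_j+\mu v,\\ Q_k(u,v)&:=(1-k)\sum_jb_ju_j^2+2\sum_{l<j}b_ja_{jl}u_ju_l+\mu\rho v^2-\ell(u,v)^2.\end{aligned}\tag{1.6}$$

Apart from the variable $v$, this quadratic form is classical. It governs the contractivity of Runge-Kutta methods; see Burrage and Butcher [5], Dahlquist and Jeltsch [6], and Hundsdorfer and Spijker [7]. More recently, Sanz-Serna and Zygalakis [8] found Runge-Kutta methods that fail to be contractive on convex gradient systems for every step size. Gorbunov *et al.* [9] showed that the extragradient operator of an inverse strongly monotone mapping need not be inverse strongly monotone.

These results concern a single step applied to a pair of points. Expansion in one step does not imply divergence: Theorem SZ gives convergence in many cases where $Q_k$ is indefinite.

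In this paper we show that, without a common point, $Q_k$ decides convergence exactly. The sufficiency part adapts the classical contractivity computation. The main contribution is the converse, Theorem 3.2. Its idea is that a gap between $F(T)$ and $Z$ can keep the stages $Y_j(x_n)$ apart forever, so that a single mapping $T$ acts differently at each stage. Any negative direction of $Q_k$ can then be used to impose prescribed dynamics, up to a rotation, on every orbit.

## 2 Preliminaries

A nonexpansive mapping $U$ is *strongly nonexpansive* if $(x_n-x_n')-(Ux_n-Ux_n')\to0$ whenever $\{x_n-x_n'\}$ is bounded and $\|x_n-x_n'\|-\|Ux_n-Ux_n'\|\to0$. Metric projections have this property, and it is preserved by composition [10].

**Lemma 2.1** [11, 12] *Let $U:H\to H$ be nonexpansive with $F(U)\ne\emptyset$, and let (1.3) hold. Suppose that $\sum|\alpha_{n+1}-\alpha_n|<\infty$, or that $U$ is strongly nonexpansive. Then every sequence $z_{n+1}=(1-\alpha_n)Uz_n$ converges strongly to the minimum-norm point of $F(U)$.*

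**Lemma 2.2** [13] *Every closed ball of positive radius in an infinite-dimensional Hilbert space admits a Lipschitzian self mapping $f$ with $\inf_w\|fw-w\|>0$.*

The next estimate is well known.

**Lemma 2.3** *For $x,x'\in C$, put $d=x-x'$ and $v=(x-Sx)-(x'-Sx')$. Then $2\langle v,d\rangle\ge\rho\|v\|^2$.*

*Proof* Let $a=Ax-Ax'$. The monotonicity of $B$ gives $\langle v-\lambda a,d-v\rangle\ge0$. Hence

$$\langle v,d\rangle\ge\|v\|^2+\lambda\gamma\|a\|^2-\lambda\langle a,v\rangle\ge\Big(1-\frac{\lambda}{4\gamma}\Big)\|v\|^2.\qquad\square$$

The last lemma separates the stages of (1.4). Separating stages by a monotone function is an idea from [7].

**Lemma 2.4** *For every $\nu>0$ there is a continuous piecewise affine $\varphi:\mathbb R\to\mathbb R$, with slopes in $(\nu/2,\nu)$, such that the numbers*

$$\tau_j=-\sum_{l<j}a_{jl}\varphi(\tau_l),\qquad j=1,\dots,s,$$

*are pairwise distinct and $\varphi(\tau_j)\neq0$ for all $j$.*

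*Proof* Call $(p_1,\dots,p_i)$ *good* if the numbers $\tau_j=-\sum_{l<j}a_{jl}p_l$, $j\le i$, are distinct and all quotients $(p_j-p_l)/(\tau_j-\tau_l)$, $j\neq l$, lie in $(\nu/2,\nu)$. The good vectors form an open subset of $\mathbb R^i$, which is nonempty for $i=1$. For each good vector there is a piecewise affine $\varphi$ with the required slopes and $\varphi(\tau_j)=p_j$.

Suppose that good vectors of length $i<s$ exist. Since the rows of $(a_{jl})$ are distinct, each equation $\tau_{i+1}=\tau_j$, $j\le i$, defines a hyperplane in $\mathbb R^i$. Choose a good vector outside these hyperplanes, interpolate it by $\varphi$, and put $p_{i+1}=\varphi(\tau_{i+1})$. The extended vector is good.

By induction, the good vectors form a nonempty open subset of $\mathbb R^s$. Choose one with no zero coordinate and interpolate it. □

## 3 Main result

We begin with sufficiency. The invariance assumption below is automatic if $C=H$, and for (1.2) it holds on every $C$.

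**Theorem 3.1** *Let $T$ be $k$-strictly pseudocontractive, and suppose that $Y_j(x),Rx\in C$ for all $x\in C$ and all $j$. If $Q_k$ is positive semidefinite, then $R$ is nonexpansive.*

*Suppose also that $F(R)\neq\emptyset$, that (1.3) holds, and that either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $R$ is strongly nonexpansive. Then (1.4) converges strongly to the minimum-norm point of $F(R)$.*

*Proof* The diagonal coefficients $b_j(1-k-b_j)$ of $Q_k$ are nonnegative, so $b_j\ge0$. For $x,x'\in C$, let $d,v$ be as in Lemma 2.3, and put

$$u_j=GY_j(x)-GY_j(x'),\qquad d_j=Y_j(x)-Y_j(x')=d-\sum_{l<j}a_{jl}u_l.$$

Extend (1.6) to vectors by replacing products with inner products. This preserves positive semidefiniteness. Since $Rx-Rx'=d-\ell(u,v)$, expansion gives

$$\begin{aligned}\|d\|^2-\|Rx-Rx'\|^2={}&\sum_jb_j\big(2\langle u_j,d_j\rangle-(1-k)\|u_j\|^2\big)\\&+\mu\big(2\langle v,d\rangle-\rho\|v\|^2\big)+Q_k(u,v).\end{aligned}\tag{3.1}$$

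Every term on the right is nonnegative, by (1.1) and Lemma 2.3. Thus $R$ is nonexpansive.

Now put $z_0=x_0$ and $z_{n+1}=(1-\alpha_n)RP_Cz_n$. Then $x_n=P_Cz_n$ and $F(RP_C)=F(R)$, so Lemma 2.1 applies. □

For the converse, let $E$ be a nonzero complex Hilbert space, regarded as a real one. Thus $E$ may be any real Hilbert space of even or infinite dimension. Let $E_r$ be its closed ball of radius $r$ about $0$, and let $P_r$ be the projection onto $E_r$. We call $V:E\to E$ an *inward field* if it is Lipschitzian and, for some $c_V>0$,

$$\langle Vw,w\rangle\le-c_V\qquad\text{whenever }1\le\|w\|\le3.$$

This places no restriction on a Lipschitzian field inside $E_{1/2}$. Put

$$H=E\times\mathbb R,\qquad C_0=E_3\times[-1,1].$$

**Theorem 3.2** *Let $k\in[0,1)$ and suppose that $Q_k(u,v)<0$ for some $(u,v)\in\mathbb R^s\times\mathbb R$. Let $V$ be an inward field and $\varepsilon\in(0,1)$. There is $\kappa>0$ such that, for every sufficiently small $\sigma>0$, with*

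$$h=\kappa\sigma^2,\qquad \omega=-\sigma\ell(u,v),$$

*there exist $T:H\to H$, $A$ and $B$ with the following properties.*

(a) *$T$ is $k$-strictly pseudocontractive and $(1+\varepsilon)$-Lipschitzian, and $T(C_0)\subset C_0$. The mapping $A$ is linear and $\gamma$-inverse strongly monotone, and $B$ is maximal monotone with domain in $C_0$. If $v=0$, then $A=0$ and $S$ is a metric projection.*

(b) *$F(T)\cap Z=\emptyset$, but $C_0$ contains points of $F(T)$ and $Z$ at distance at most $\varepsilon$.*

(c) *For every $x_0\in H$ and every $\{\alpha_n\}\subset[0,1)$, the sequence $x_n=(w_n,t_n)$ generated by (1.4) with $C=H$ satisfies $t_n\to0$. For all large $n$, we have $\|w_n\|\le3/2$ and*

$$w_{n+1}=(1-\alpha_n)e^{\mathrm i\omega}(w_n+hVw_n). \tag{3.2}$$

(d) *If $V0=0$, then $R0=0$, and $w_0\neq0$ implies $w_n\ne0$ for all $n$.*

*Proof* Put $m=1-k$ and $\eta=-Q_k(u,v)/(4b)>0$. Choose $\kappa>0$ with $\kappa\operatorname{Lip}(V)\le|b_s|\eta/2$. The constants implied by $O(\cdot)$ below do not depend on $\sigma$ or on the points considered.

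*Step 1. The last coordinate.* Take $\varphi$ from Lemma 2.4, with $\nu\le1$, and let $t_T$ be its zero. Define

$$\vartheta_j(t)=t-\sum_{l<j}a_{jl}\varphi(\vartheta_l(t)),\qquad t_B=\frac1\mu\sum_jb_j\varphi(\tau_j),$$

$$R_2(t)=t-\sum_jb_j\varphi(\vartheta_j(t))-\mu(t-t_B).$$

Then $\vartheta_j(0)=\tau_j$ and $R_2(0)=0$. The Lipschitz constants of the $\vartheta_j$ have a bound $M$ independent of $\nu\le1$. Hence

$$\operatorname{Lip}(R_2)\le1-\mu+\nu M\sum_j|b_j|.$$

Fix $\nu$ so small that $R_2$ is a contraction.

Replacing $\varphi(t)$ by $c\varphi(t/c)$, $c>0$, preserves its slopes and multiplies $\tau_j,t_T,t_B$ by $c$. We may therefore assume that $|t_T|,|t_B|\le\varepsilon/2$. By Lemma 2.4, $t_T$ differs from every $\tau_j$. Moreover $t_T\ne t_B$, since otherwise $R_2(t_T)=t_T$, which would force $t_T=0=\tau_1$.

Choose smooth compactly supported functions $U:\mathbb R\to\mathbb R$ and $\chi:\mathbb R\to[0,1]$ such that:

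- $U=u_j$ near $\tau_j$, for each $j$;
- $\chi=1$ near $\tau_s$, and $\chi=0$ near $t_T,\tau_1,\dots,\tau_{s-1}$.

Put $\psi=(U')^2+(\chi')^2$. Then

$$|U'|+|\chi'|+|\psi'|=O(\sqrt\psi). \tag{3.3}$$

Fix $\bar t>0$ such that, for $|t|\le\bar t$, each $\vartheta_j(t)$ lies in an open interval about $\tau_j$ on which $U$ and $\chi$ are constant. None of these choices depends on $\sigma$.

*Step 2. The mappings $A$ and $B$.* Let $K=E_3\times\{t_B\}$, with normal cone $N_K$, and put

$$a=\frac{\mathrm i\sigma v}{\gamma(2+\mathrm i\sigma v)},\qquad r=(\rho-1)\sigma v,$$

$$A(w,t)=(aw,0),\qquad B(w,t)=(\mathrm irw/\lambda,0)+N_K(w,t).$$

Since $\operatorname{Re}a=\gamma|a|^2$, the mapping $A$ is $\gamma$-inverse strongly monotone and $|1-\lambda a|\le1$. The mapping $B$ is maximal monotone, being the sum of a bounded skew operator and a normal cone. If $v=0$, then $A=0$ and $S=P_K$.

Solving the resolvent inclusion gives $S(w,t)=(S_1w,t_B)$, where

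$$S_1w=\frac{1-\lambda a}{1+c(w)+\mathrm ir}\,w,\qquad c(w)\ge0,$$

and $c(w)=0$ on $E_3$. The scalar factor has modulus at most $1$ and argument $O(\sigma)$. Thus, for small $\sigma$,

$$\|S_1w\|\le\|w\|,\qquad\langle S_1w,w\rangle\ge0. \tag{3.4}$$

On $E_3$ we have $S_1w=\zeta w$ with $\zeta=(1-\lambda a)/(1+\mathrm ir)$. From $\lambda a=(2-\rho)(\mathrm i\sigma v+\sigma^2v^2/2)+O(\sigma^3)$ we get

$$1-\zeta=\mathrm i\sigma v+\frac\rho2\sigma^2v^2+O(\sigma^3). \tag{3.5}$$

*Step 3. The mapping $T$.* Define

$$\xi(t)=\mathrm i\sigma U(t)+\sigma^2\Big(\frac m2U(t)^2+2\eta\Big)+\sigma\psi(t),\qquad \xi_j=\xi(\tau_j),$$

$$\pi_j=1-\sum_{l<j}a_{jl}\xi_l\pi_l,\qquad \Xi=1-\sum_jb_j\xi_j\pi_j-\mu(1-\zeta).$$

Since $\psi(\tau_j)=0$, we have $\pi_j=1-\mathrm i\sigma\sum_la_{jl}u_l+O(\sigma^2)$. In particular, $|\pi_j|=1+O(\sigma^2)$ and

$$\xi_j\pi_j=\mathrm i\sigma u_j+\sigma^2\Big(\frac m2u_j^2+2\eta+u_j\sum_la_{jl}u_l\Big)+O(\sigma^3).$$

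Write $\ell=\ell(u,v)$. By (3.5) and the choice of $\eta$,

$$\Xi=1-\mathrm i\sigma\ell-\frac{\sigma^2}{2}\big(Q_k(u,v)+\ell^2+4\eta b\big)+O(\sigma^3)=e^{\mathrm i\omega}+O(\sigma^3).$$

Define $N:E\to E$ by

$$b_sN(\pi_sw)=\Xi w-e^{\mathrm i\omega}(w+hVw). \tag{3.6}$$

For small $\sigma$, the choice of $\kappa$ gives $\operatorname{Lip}(N)\le\eta\sigma^2$. Also $N=O(\sigma^2)$ on $E_3$.

With $W:=I-P_2$, put

$$G_1(w,t)=\xi(t)P_3w+\chi(t)N(P_3w)+\sqrt\sigma\,Ww,$$

$$G(w,t)=\big(G_1(w,t),\varphi(t)\big),\qquad T=I-G.$$

The mapping $(w,t)\mapsto(w,t-\varphi(t))$ is nonexpansive and $\operatorname{Lip}(G_1)=O(\sqrt\sigma)$. So $T$ is $(1+\varepsilon)$-Lipschitzian for small $\sigma$.

For $\|w\|\le3$ we have

$$\|w-G_1(w,t)\|\le\|(1-\sqrt\sigma)w+\sqrt\sigma P_2w\|+O(\sigma)\le3-\sqrt\sigma+O(\sigma).$$

Since $t-\varphi(t)$ lies between $t$ and $t_T$, it follows that $T(C_0)\subset C_0$. Finally,

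$$(0,t_T)\in F(T)\subset E\times\{t_T\},\qquad(0,t_B)\in Z\subset E\times\{t_B\},$$

which proves (b).

*Step 4. Strict pseudocontractivity.* Consider a segment, parametrized by $[0,1]$, with direction $(d,e)\in E\times\mathbb R$. Lipschitzian curves in a Hilbert space are differentiable almost everywhere and are the integrals of their derivatives. Work at a point $(w,t)$ of the segment at which all terms defining $G$ are differentiable along it.

Let $X$ and $g$ be the derivatives of $G_1$ and $Ww$ along the segment. Since $W$ is firmly nonexpansive, $\langle g,d\rangle\ge\|g\|^2$. We claim that, for small $\sigma$,

$$2\langle X,d\rangle-m\|X\|^2\ge-O(\sigma)e^2. \tag{3.7}$$

Case 1. Suppose that $\|w\|<3$. By (3.3),

$$X=\xi(t)d+n+ef+\sqrt\sigma\,g,\qquad\text{where }\|n\|\le\eta\sigma^2\|d\|\text{ and }\|f\|=O(\sigma\sqrt\psi).$$

Using $2|e|\|f\|\|d\|\le\sigma\psi\|d\|^2+O(\sigma)e^2$, we obtain

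$$2\langle X,d\rangle\ge\big((mU^2+2\eta)\sigma^2+\sigma\psi\big)\|d\|^2+2\sqrt\sigma\|g\|^2-O(\sigma)e^2.$$

Write $X=\mathrm i\sigma Ud+X'$. Since $U$ and $\psi$ are bounded,

$$\|X'\|^2=O\big(\sigma^4\|d\|^2+\sigma^2\psi\|d\|^2+\sigma\|g\|^2+\sigma^2e^2\big).$$

Young's inequality gives $m\|X\|^2\le(mU^2+\eta)\sigma^2\|d\|^2+O(\|X'\|^2)$. Therefore

$$2\langle X,d\rangle-m\|X\|^2\ge\eta\sigma^2\|d\|^2+\sigma\psi\|d\|^2+2\sqrt\sigma\|g\|^2-O(\|X'\|^2)-O(\sigma)e^2.$$

For small $\sigma$, the three nonnegative terms absorb the first three terms in the bound for $\|X'\|^2$. This gives (3.7).

Case 2. Suppose that $\|w\|\ge3$. The derivative of $P_2$ at $w$ has norm at most $2/3$, so $\langle g,d\rangle\ge\|d\|^2/3$. Since $X=\sqrt\sigma g+O(\sigma(\|d\|+|e|))$,

$$2\langle X,d\rangle-m\|X\|^2\ge\tfrac23\sqrt\sigma\|d\|^2-O(\sigma)(\|d\|^2+e^2).$$

Again (3.7) follows.

The last coordinate contributes $(2\varphi'-m(\varphi')^2)e^2\ge\nu e^2/2$. Hence, for small $\sigma$, the derivative $\dot G$ along the segment satisfies $2\langle\dot G,(d,e)\rangle\ge m\|\dot G\|^2$ almost everywhere. Integration and Jensen's inequality give (1.1). This completes (a).

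*Step 5. The orbits.* By construction, $R(w,t)=(R_1(w,t),R_2(t))$ and $Y_j(w,t)=(z_j,\vartheta_j(t))$ for suitable $R_1(w,t),z_j\in E$. Since $R_2$ is a contraction fixing $0$, we have $t_n\to0$. It therefore suffices to consider $|t|\le\bar t$.

If $\|w\|\le3/2$, induction on $j$ gives $z_j=\pi_jw\in E_2$. Here the term $W$ vanishes, and $N$ enters only in the evaluation at the last stage. By (3.6),

$$R_1(w,t)=\Xi w-b_sN(\pi_sw)=e^{\mathrm i\omega}(w+hVw). \tag{3.8}$$

Next we show that, for small $\sigma$,

$$\|R_1(w,t)\|\le\|w\|-c_Vh/3\qquad\text{if }\|w\|\ge1. \tag{3.9}$$

Suppose first that $1\le\|w\|\le5/2$, and put $\Delta=\|Ww\|=(\|w\|-2)^+$. The mapping $W$ is nonexpansive and commutes with scalars of modulus one. Hence

$$W(\pi_jw)=Ww+O(\sigma\Delta+\sigma^2).$$

As long as the earlier stages lie in $E_3$,

$$z_j-\pi_jw=-\sum_{l<j}a_{jl}\big(\xi_l(z_l-\pi_lw)+\sqrt\sigma\,Wz_l\big).$$

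Induction now shows that $\|z_j\|<3$ and

$$z_j=\pi_jw+O\big(\sqrt\sigma(\Delta+\sigma^2)\big),\qquad Wz_j=Ww+O(\sqrt\sigma\Delta+\sigma^2).$$

Consequently, by (3.6),

$$e^{-\mathrm i\omega}R_1(w,t)=w-b\sqrt\sigma\,Ww+hVw+O(\sigma\Delta+\sigma^{5/2}).$$

Since $Ww=\Delta w/\|w\|$, taking norms yields

$$\|R_1(w,t)\|\le\|w\|-b\sqrt\sigma\Delta-\tfrac25c_Vh+O(\sigma\Delta+\sigma^{5/2}),$$

and (3.9) follows.

Suppose now that $\|w\|\ge5/2$. Then $z_j=w+O(\sqrt\sigma\|w\|)$, so

$$R_1(w,t)=(1-\mu)w-b\sqrt\sigma\,Ww+\mu S_1w+O(\sigma\|w\|).$$

By (3.4) and $\|Ww\|\ge\|w\|/5$, its norm is at most $(1-b\sqrt\sigma/5+O(\sigma))\|w\|$. This again gives (3.9).

By (3.9), the sequence $\{w_n\}$ enters $E_{3/2}$ after $|t_n|\le\bar t$ has been reached. It remains there, by (3.9) when $\|w_n\|\ge1$ and by (3.8) when $\|w_n\|\le1$. Thus (3.8) proves (c).

Finally, let $V0=0$. Then $R0=0$ by (3.8). Also $N0=0$, so $\|G_1(z,t)\|=O(\sqrt\sigma\|z\|)$ for all $z,t$. By (3.4), for every $t\in\mathbb R$,

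$$\langle R_1(w,t),w\rangle\ge\big(1-\mu-O(\sqrt\sigma)\big)\|w\|^2.$$

This proves (d). □

Combining the two theorems, we obtain the criterion.

**Corollary 3.3** *For a scheme (1.4) and $k\in[0,1)$, the following are equivalent.*

(i) *$Q_k$ is positive semidefinite.*

(ii) *For all data with $C=H$, $T$ $k$-strictly pseudocontractive and $F(R)\ne\emptyset$, the sequence (1.4) with $\alpha_n=1/(n+2)$ converges strongly from every starting point.*

*If (i) fails, then for each $\varepsilon\in(0,1)$ there are data on $\mathbb R^3=\mathbb C\times\mathbb R$ satisfying (a) and (b) of Theorem 3.2, with $R0=0$ and the following property. Whenever $w_0\neq0$, $\alpha_n\in[0,1)$ and $\alpha_n\to0$, the set of cluster points of $\{x_n\}$ is the circle $\{(w,0):|w|=1/2\}$.*

*For every scheme (1.4), condition (i) fails when $k>1-\max_jb_j$.*

*Proof* Theorem 3.1 shows that (i) implies (ii). Suppose that (i) fails. The set where $Q_k<0$ is open, so it contains a point with $\ell(u,v)\neq0$. Apply Theorem 3.2 with $E=\mathbb C$ and

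$$Vw=\big(\tfrac12-|P_3w|\big)P_3w,$$

choosing $\sigma$ so that $h<1/3$ and $\omega/\pi$ is irrational.

For large $n$, the argument of $w_n\neq0$ increases by $\omega$ at each step. The moduli satisfy $|w_{n+1}|=f_n(|w_n|)$, where

$$f_n(r)=(1-\alpha_n)\,r\big(1+h(\tfrac12-r)\big)$$

is increasing on $[0,3/2]$. Fix $c\in(0,1/2)$. For large $n$, we have $f_n(r)\ge(1+hc/2)r$ if $r\le1/2-c$, and $f_n(r)\le(1-hc)r$ if $r\ge1/2+c$. Hence $|w_n|$ enters $[1/2-c,1/2+c]$ and stays there. Thus $|w_n|\to1/2$, the cluster set is the whole circle, and (ii) fails.

The last assertion holds because the coefficient of $u_j^2$ in $Q_k$ is $b_j(1-k-b_j)$, and $\max_j b_j>0$. □

If the rotation in Theorem 3.2 can be removed, then no choice of starting point restores convergence.

**Corollary 3.4** *Suppose that $Q_k(u,v)<0$ and $\ell(u,v)=0$ for some $(u,v)$. For each $\varepsilon\in(0,1)$, and for each of the following statements, there are data satisfying (a) and (b) of Theorem 3.2 for which that statement holds.*

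(i) *$H=\mathbb R^3$, and (1.4) diverges for every $x_0$ and every $\{\alpha_n\}$ satisfying (1.3).*

(ii) *$H$ is infinite-dimensional, and $\liminf\|x_{n+1}-x_n\|>0$ for every $x_0$ and every $\{\alpha_n\}\subset[0,1)$ with $\alpha_n\to0$.*

*Proof* We apply Theorem 3.2, in which now $\omega=0$.

(i) Identify $E$ with $\mathbb R^2$. Put $\phi(p)=\operatorname{sgn}(p)(|p|-1/4)^+$. Let $\Gamma(r)=r\sin(\log r)/200$ for $r>0$ and $\Gamma(r)=0$ for $r\le0$. On $E_3$ define

$$V(p,q)=\big(\Gamma(r)-\phi(p),\ r|r|\big),\qquad r=\tfrac12-q,$$

and extend $V$ to $E$ by composition with $P_3$. It is Lipschitzian.

On $E_3$ we have $|p\Gamma(r)|\le21/400$ and $qr|r|\le1/54$. If $|p|\ge1/2$, then $p\phi(p)\ge1/8$. If $|q|\ge\sqrt3/2$, then $qr|r|\le-0.11$. Hence $V$ is an inward field with $c_V=1/20$.

Suppose that $w_n=(p_n,q_n)$ converges. Then $Vw_n\to0$, so $r_n:=1/2-q_n\to0$. For large $n$, (3.2) gives

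$$r_{n+1}\ge r_n-hr_n|r_n|+\alpha_n/4. \tag{3.10}$$

Since $\sum\alpha_n=\infty$, the numbers $r_n$ cannot remain nonpositive. By (3.10), they are therefore eventually positive.

Assume that $\lim p_n\ge0$. Fix $n_0$ such that, for $n,n'\ge n_0$, the conclusions of Theorem 3.2(c) and (3.10) hold, and

$$0<hr_n\le\tfrac13,\qquad p_n>-\tfrac14,\qquad|p_n-p_{n'}|<\tfrac1{2400}.$$

Choose $c>0$ with $3c<r_{n_0}$, $24c\le1/800$, and $\sin(\log r)\le-1/2$ on $[c,3c]$. Let $n_2>n_0$ be the first index with $r_{n_2}<c$. Let $n_1-1$ be the last earlier index at which $r_n>3c$. Then $r_{n_1}\ge2c$, and $r_n\in[c,3c]$ for $n_1\le n<n_2$.

Sum over this range of indices and put $\Sigma=\sum hr_n$. From (3.10),

$$c+\tfrac14\sum\alpha_n\le\sum hr_n^2\le3c\,\Sigma.$$

Thus $\Sigma\ge1/3$ and $\sum\alpha_n\le12c\,\Sigma$. On the same range, $p_{n+1}-p_n\le-hr_n/400+2\alpha_n$. Therefore

$$p_{n_2}-p_{n_1}\le-\big(\tfrac1{400}-24c\big)\Sigma\le-\tfrac1{2400},$$

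a contradiction. If $\lim p_n<0$, the same argument applies to $-p_n$ on an interval where $\sin(\log r)\ge1/2$.

(ii) Take $f:E_{1/2}\to E_{1/2}$ from Lemma 2.2 and put $V=fP_{1/2}-I$. This is an inward field. Since $P_{1/2}$ is nonexpansive, $\|Vw\|\ge\|fP_{1/2}w-P_{1/2}w\|$, so $\inf_w\|Vw\|>0$. By (3.2), $w_{n+1}-w_n-hVw_n\to0$, and the assertion follows. □

## 4 Applications

We first evaluate the criterion for the scheme (1.2). Put

$$D=\frac{\delta\rho}{\rho-\mu}\in(0,1),\qquad k^*=1-\frac{D(1+\beta)+\sqrt{D^2(1-\beta)^2+4\beta(1-D)^2}}{2}. \tag{4.1}$$

For example, $\beta=0.4$, $\delta=\mu=0.2$ and $\lambda=\gamma$ give $k^*\approx0.347$.

**Theorem 4.1** *Consider (1.2) under condition (1.3). Then $0<k^*<1-\sqrt\beta$, and the following hold.*

(i) *Let $C$ be bounded and let $T$ be $k$-strictly pseudocontractive with $k\le k^*$. Then $\{x_n\}$ converges strongly to the minimum-norm point $x^*$ of $F(R)$, whether or not $F(T)$ meets $Z$. Moreover,*

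$$\|x^*-Tx^*\|+\|x^*-Sx^*\|\le M\|p-q\|\qquad\text{for all }p\in F(T),\ q\in Z,$$

*where $M$ depends only on $\beta,\delta,\mu,\rho$.*

(ii) *Let $k^*<k<1$ and $\varepsilon\in(0,1)$. There are data on the cylinder $C=C_0\subset\mathbb R^3$, satisfying (a) and (b) of Theorem 3.2, such that every sequence starting off the axis has a circle of radius $1/2$ as its cluster set.*

(iii) *Let $(1-\beta)/(1+\beta)<k<1$. Then Theorem 3.2 holds on $C=C_0$ with $\omega=0$ and $A=0$, and so do both conclusions of Corollary 3.4.*

*Proof* Put $m=1-k$ and use (1.5). Since $\rho>1>\mu$, minimization over $v$ gives

$$\min_vQ_k(u,v)=\delta\big[\beta(m-D\beta)u_1^2+2\beta(1-D)u_1u_2+(m-D)u_2^2\big].$$

This form is positive semidefinite if and only if $m\ge D$ and

$$P(m):=(m-D\beta)(m-D)-\beta(1-D)^2\ge0.$$

The larger root of $P$ is $1-k^*$. We also have

$$P(D)<0,\qquad P(\sqrt\beta)=-D\sqrt\beta(1-\sqrt\beta)^2<0,\qquad P(1)=(1-\beta)(1-D)>0.$$

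Hence $0<k^*<1-\sqrt\beta$, and $Q_k$ is positive semidefinite exactly when $k\le k^*$.

(i) We may take $k=k^*$, so that $\sqrt\beta<m<1$. By Theorem 3.1, $R$ is a nonexpansive self mapping of $C$. It has a fixed point by Browder's theorem. We show that it is strongly nonexpansive.

Consider a sequence of pairs $x,x'\in C$ along which $\|x-x'\|-\|Rx-Rx'\|\to0$. Use the notation of (3.1), with $\ell=\ell(u,v)$. Then $Q_k(u,v)\to0$. Since $Q_k$ is positive semidefinite, its gradient also tends to zero. In particular,

$$mu_1+u_2-\ell\to0,\qquad\beta u_1+mu_2-\ell\to0.$$

It follows that $(m^2-\beta)u_1+(1-m)\ell\to0$. As $\langle u_1,d\rangle\ge0$ and $d$ is bounded, we get $\limsup\langle\ell,d\rangle\le0$. Nonexpansiveness gives $\|\ell\|^2\le2\langle\ell,d\rangle$, so $\ell\to0$, as required. Convergence now follows from Theorem 3.1.

For the estimate, put $u_j=GY_j(x^*)$ and $v=x^*-Sx^*$. Then $\delta\beta u_1+\delta u_2+\mu v=0$. Take the inner product with $2(x^*-p)$, and use (1.1) at $p$ and Lemma 2.3 at $q$. This gives

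$$\delta\big(m\beta\|u_1\|^2+m\|u_2\|^2+2\beta\langle u_1,u_2\rangle\big)+\mu\rho\|v\|^2\le2\mu\|v\|\|p-q\|.$$

The expression in parentheses is at least $\beta(m-\beta/m)\|u_1\|^2$, and $m-\beta/m>0$. Hence $\|v\|$ and $\|u_1\|$ are bounded by constant multiples of $\|p-q\|$.

(ii) The mappings $T$ and $S$ of Theorem 3.2 map $C_0$ into itself, and $0\in C_0$. For $x_0\in C_0$, the sequences (1.2) with $C=C_0$ and with $C=H$ therefore coincide. Apply Corollary 3.3.

(iii) For $u=(1,-\beta)$ and $v=0$, we have $\ell(u,v)=0$ and

$$Q_k(u,v)=\delta\beta\big((1-k)(1+\beta)-2\beta\big)<0.$$

Apply Theorem 3.2 and Corollary 3.4, and restrict to $C_0$ as in (ii). □

We next consider the average of two extragradient steps [14]. Here failure occurs for every step size in $(0,1)$, even for inverse strongly monotone mappings.

**Corollary 4.2** *Let $\beta,\varepsilon\in(0,1)$. There are $\frac12$-inverse strongly monotone mappings $A_1,A_2$ on $\mathbb R^3$, having zeros at distance at most $\varepsilon$, such that*

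$$x_{n+1}=x_n-\frac\beta2\sum_{j=1}^2A_j(x_n-\beta A_jx_n)$$

*has a circle of radius $1/2$ as its cluster set for every starting point outside a line.*

*Proof* Consider (1.4) with $C=H$, $\alpha_n=0$, $s=2$, $a_{21}=\beta$, $b_1=0$, $b_2=\beta/2$ and $\mu=\beta(1-\beta)/2$. For $u=(-1/\beta,1)$, we have $Q_0(u,0)=-b_2-b_2^2<0$ and $\ell(u,0)\neq0$.

The proof of Corollary 3.3 therefore gives a nonexpansive $T$ and a projection $S=P_K$ with the stated cluster set. Put $A_1=I-T$ and $A_2=I-P_K$. Since $A_2(x-\beta A_2x)=(1-\beta)A_2x$, the displayed iteration is $x_{n+1}=Rx_n$. □

**Remark 4.3** Suppose that $\delta+\mu\le\beta<\sqrt2-1$ and that $\varepsilon$ is small. Then the examples in Theorem 4.1(ii) and (iii) satisfy every hypothesis of Theorem 3.1 of [1] except $F(T)\cap Z\neq\emptyset$. Thus that hypothesis cannot be replaced by $\operatorname{dist}(F(T),Z)\le\varepsilon$, even if one asks only that the cluster set have small diameter. On bounded sets, it can be omitted for the class of $k$-strictly pseudocontractive mappings exactly when $k\le k^*$. By Corollary 3.3, no choice of additional inner steps in (1.4) removes it for all Lipschitzian pseudocontractive mappings.

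**Remark 4.4** Theorem 3.2 and Corollary 4.2 go beyond the one-step results of [6–9] by giving divergence of whole orbits under one fixed set of mappings. The examples depend on the coefficients of the scheme, and they require dimension at least three. Adaptive coefficients and the planar case are not treated here.
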